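# An Exact Description of the Flow Maps of the Minimal ReLU Control Family

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal F_1$ be the control family consisting of the affine vector fields and ReLU. Duan and Cai proved that, for $d\ge2$, compositions of its flows approximate the orientation-preserving (OP) diffeomorphisms of $\mathbb R^d$ on compact sets. We determine, for every $d\ge2$, which maps these compositions represent exactly. Each of them is an OP piecewise linear (PL) homeomorphism. Given any such homeomorphism, we label each face of codimension five by an element of the smooth mapping class group of the 4-sphere. We prove that these labels are the only obstruction: the map agrees with a composition of flows near a compact set if and only if the set meets no face with a nontrivial label. The same test, applied to a homogenization of the map, decides representability on all of $\mathbb R^d$. For $d\ge5$, the labels can be prescribed freely, and they classify compactly supported PL homeomorphisms modulo compositions of flows. As an application, one zero-padded coordinate suffices to represent every PL homeomorphism exactly on compact sets.

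## I. Introduction

The expressive power of a model can be measured by the maps it approximates or by the maps it computes exactly. For ReLU networks both classes are known. The networks are dense in the continuous functions on compact sets, and they compute precisely the PL functions [4]. On a cube, exact representation is possible even at bounded width [5].

For invertible and flow-based models, most results concern the universal approximation property (UAP). Duan and Cai [1] proved the UAP for OP diffeomorphisms of $\mathbb R^d$, $d\ge2$, using only the control family
$$\mathcal F_1=\{x\mapsto Ax+b\}\cup\{\mathrm{ReLU}\}.$$
Cai and Duan [2] treated other nonlinearities, and Cai and Tai [3] characterized the locally Lipschitz fields that can replace ReLU. These results describe the closure of the hypothesis space $\mathcal H(\mathcal F_1)$. Much less is known about the space itself. It contains certain maps with two pieces [1, Lemma 3]. In one dimension, leaky-ReLU networks represent all strictly monotone PL functions [6]. Exact constructions for general invertible maps double the dimension [7]. In this paper, we answer the following question: *which maps are finite compositions of flows of $\mathcal F_1$?*

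The question is tied to a classical problem in topology: when can a PL homeomorphism be deformed to the identity by moving the vertices of a fixed subdivision? Positive results were obtained in dimension two by Cairns [8] and by Bing and Starbird [9], and in dimension three by Starbird [10]. Kuiper [11] related the higher homotopy groups of such deformation spaces to smoothing theory.

One might therefore expect new obstructions in infinitely many dimensions, as happens for exotic spheres. We show that there is just one. It lies on the faces of codimension five and takes values in
$$\Theta=\pi_0\,\mathrm{Diff}^+(S^4).$$
The nontriviality of $\Theta$ was announced by Gabai, Gay and Hartman [12], and a proof is given in a recent preprint of Kang, Park and Taniguchi [13]. Our theorems do not depend on the value of $\Theta$.

Our contributions are as follows.

1. For every $d\ge2$, we give necessary and sufficient conditions for exact representation, near a compact set (Theorem 1) and on all of $\mathbb R^d$ (Theorem 2).
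2. For $d\ge5$, we classify the compactly supported PL homeomorphisms modulo $\mathcal H(\mathcal F_1)$ (Theorem 3).
3. We show that one additional coordinate removes the obstruction on compact sets (Theorem 4).

Several techniques are adapted from earlier work. Correcting a map one stratum at a time follows Munkres [14]. Fragmentation into maps with small supports is classical [15]. Splitting a near-identity map into single-coordinate maps is used in [16].

Section II states the results, Section III proves them, and Section IV discusses consequences.

## II. Notations and main results

### A. Flow maps and PL maps

We write $\mathcal H_d=\mathcal H(\mathcal F_1)$ for the set of finite compositions of forward flow maps of $\mathcal F_1$ on $\mathbb R^d$. The affine fields generate all OP affine maps [1, Lemma 1]. The flow of ReLU at time $t$ multiplies each positive coordinate by $e^t$. Thus the members of $\mathcal H_d$ are invertible leaky-ReLU networks of width $d$.

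A map is *PL* if it is continuous and affine on each chamber of a finite hyperplane arrangement. PL homeomorphisms of $\mathbb R^n$ are bi-Lipschitz. We use the following terms.

- A homeomorphism is *compactly supported* if it is the identity outside a compact set.
- A map is *homogeneous* if $F(sx)=sF(x)$ for $s\ge0$.
- A map is *residual* if it equals $\mathrm{id}+u$ with $\mathrm{Lip}(u)<1$.
- A map of $\mathbb R^{n-1}\times\mathbb R$ is *level-preserving* if $F(x,t)=(F_t(x),t)$. The maps $F_t$ are its *slices*, and vectors with $t=0$ are *horizontal*.
- A map $\mathrm{id}+u$ is *cylindrical* if, for some $R$, $u$ vanishes where $\|x\|_\infty\ge R$ or $t\le-R$, and is independent of $t$ for $t\ge R$.

Paths and approximations of Lipschitz maps refer to the norm $|F(0)|+\mathrm{Lip}(F)$. The bi-Lipschitz homeomorphisms form an open set for this norm. A map is *approximable* if it is a limit of PL maps.

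On a compact polyhedron, a continuous map that is smooth on each simplex is the limit of its interpolants on suitable subdivisions [17, §9]. Hence a piecewise smooth map is approximable if it is homogeneous, compactly supported or cylindrical. The approximants can be taken of the same kind, and level-preserving if the map is.

**Definition 1.** We write $F\sim G$ if $F$ and $G$ are joined by a path of approximable bi-Lipschitz homeomorphisms.

The *tangent cone* of an approximable map is
$$T_xF(y)=\lim_{s\downarrow0}\frac{F(x+sy)-F(x)}{s}.$$
The operation $T_x$ is linear, obeys the chain rule, and preserves upper and lower Lipschitz bounds. By applying $T_0$, we can take any path between homogeneous maps to be homogeneous.

For a homeomorphism $g$ that is PL or compactly supported, put $g^\infty(x)=\lim_{t\downarrow0}tg(x/t)$. The *homogenization* of $g$ is
$$g^+(x,t)=\begin{cases}(t\,g(x/t),\,t),&t>0,\\ (g^\infty(x),\,t),&t\le0.\end{cases}$$
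It respects composition, and it is PL if $g$ is.

### B. Normal maps and their labels

A *smooth cone* is a homogeneous homeomorphism $\Gamma$ that is a diffeomorphism off the origin. It induces the diffeomorphism $\partial\Gamma=\Gamma/|\Gamma|$ of the unit sphere. Radial rescaling gives a deformation retraction from the smooth cones of $\mathbb R^n$ to $\mathrm{Diff}(S^{n-1})$.

**Proposition 1.** *Every OP homogeneous PL homeomorphism $F$ of $\mathbb R^5$ satisfies $F\sim\Gamma$ for some smooth cone $\Gamma$. The class $\theta(F)=[\partial\Gamma]\in\Theta$ depends only on $F$. The map $\theta$ is a surjective homomorphism, and $\theta(F)=1$ if and only if $F\in\mathcal H_5$.*

Let $V$ be a linear subspace. A homeomorphism $F$ is *$V$-equivariant* if $F(x+v)=F(x)+Lv$ for all $x$ and all $v\in V$, where $L$ is linear. It then induces a homeomorphism $F/V:\mathbb R^n/V\to\mathbb R^n/LV$.

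Let $f$ be an OP PL homeomorphism of $\mathbb R^d$ that is affine on the cells of a finite polyhedral subdivision. Let $\tau$ be a face with direction space $V$. On the relative interior of $\tau$, the cone $T_xf$ is independent of $x$ and is $V$-equivariant. We call $f_\tau=T_xf/V$ the *normal map*.

**Definition 2 (Labels).** If $\tau$ has codimension five, its *label* is $\theta(f,\tau)=\theta(f_\tau)$. Here we fix an orientation of $\mathbb R^d/V$ and orient the target so that $f_\tau$ is OP. The *singular set* $S(f)$ is the union of the closed faces with nontrivial label. It is empty if $d\le4$.

Lemma 10 shows that $S(f)$ does not depend on these choices.

### C. Main results

**Theorem 1.** *Let $d\ge2$, let $f$ be an OP PL homeomorphism of $\mathbb R^d$, and let $\Omega$ be compact. Then $f$ agrees with a member of $\mathcal H_d$ on a neighborhood of $\Omega$ if and only if $\Omega\cap S(f)=\emptyset$.*

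In particular, faces of codimension greater than five impose no further condition, however complicated the map is near them.

**Theorem 2.** *For $d\ge2$, $\mathcal H_d$ is exactly the set of OP PL homeomorphisms $f$ of $\mathbb R^d$ with $S(f^+)=\emptyset$.*

The labels are a complete invariant, and they satisfy no relations.

**Theorem 3.** *Let $d\ge5$.*

1. *Two compactly supported PL homeomorphisms $f,f'$ satisfy $f'=h\circ f$ for some $h\in\mathcal H_d$ if and only if their labels agree on a common subdivision.*
2. *Let $Q$ be a triangulated cube, and choose $\alpha_\tau\in\Theta$ for each $(d-5)$-simplex $\tau\not\subset\partial Q$. There is a PL homeomorphism supported in $Q$ whose label is $\alpha_\tau$ along each $\tau$ and trivial elsewhere.*

**Theorem 4.** *For every $d\ge1$, every PL homeomorphism $f$ of $\mathbb R^d$ and every compact set $\Omega$, there is $h\in\mathcal H_{d+1}$ such that $h(x,0)=(f(x),0)$ for all $x\in\Omega$.*

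## III. Theorem proofs

### A. Facts from differential topology

Let $\mathrm{Diff}_c(\mathbb R^n)$ be the group of compactly supported diffeomorphisms. A *pseudoisotopy* of $\mathbb R^m$ is a cylindrical diffeomorphism that equals $\psi\times\mathrm{id}$ for large $t$. We call $\psi$ its *top*. Isotopies in these groups are smooth and have a uniform $R$. We use four published facts.

- **(T1)** $\mathrm{Diff}_c(\mathbb R^n)$ is connected for $n\le3$ [18], [19] and for $n=5$ [20], [21].
- **(T2)** The group of pseudoisotopies of $\mathbb R^m$ is connected for $m\ge6$ [20].
- **(T3)** The inclusion $O(4)\to\mathrm{Diff}(S^3)$ is a homotopy equivalence [22].
- **(T4)** Every OP diffeomorphism of $S^4$ extends to a diffeomorphism of $S^4\times[0,1]$ that is the identity on the other end [21], [23, §9].

We also use two standard consequences of isotopy extension. Insertion into a hemisphere identifies $\pi_0\mathrm{Diff}_c(\mathbb R^4)$ with $\Theta$. A pseudoisotopy whose top is isotopic to the identity can be deformed through pseudoisotopies into $\mathrm{Diff}_c(\mathbb R^m)$.

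### B. Elementary maps

Call a PL homeomorphism $F$ of $\mathbb R^n$ *elementary* if $F\sim A$ for some linear map $A$. Let $\mathcal N_n$ be the set of elementary maps. The relation $\sim$ is preserved by composition with PL homeomorphisms on the right and with invertible linear maps on the left. Hence $\mathcal N_n$ is a group. It contains every PL shear $(x,t)\mapsto(x,t+p(x))$.

A path between PL homeomorphisms can be replaced by a polygonal path of PL homeomorphisms. For nearby maps, $F'F^{-1}=\mathrm{id}+(F'-F)\circ F^{-1}$ is residual. Consequently, for PL homeomorphisms,
$$F\sim G\iff FG^{-1}\text{ is a product of PL residual maps.}\tag{1}$$
The factors $\mathrm{id}+u$ can be chosen with $\mathrm{Lip}(u)$ arbitrarily small. They can be chosen homogeneous if $F$ and $G$ are.

Let $\mathcal L_n\subset\mathcal N_n$ be the subgroup of maps joined to a linear map by a level-preserving path. An operation that takes segments of PL homeomorphisms to segments of PL homeomorphisms preserves polygonal paths. This gives the following rules.

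- Tangent cones preserve $\mathcal N_n$ and $\mathcal L_n$.
- If $g\in\mathcal N_n$, then $g\times\mathrm{id}$ and $g^+$ lie in $\mathcal L_{n+1}$.
- The slices of a member of $\mathcal L_n$ are elementary. Reparametrizing them by a PL function of $t$ gives another member of $\mathcal L_n$.

We say that $F$ is *locally elementary at $x$* if $T_xF\in\mathcal N_n$. Equivalently, $F$ agrees near $x$ with an elementary map.

**Lemma 1.** *For $d\ge2$, $\mathcal H_d$ is the group of OP elementary maps.*

**Lemma 2.** *A compactly supported elementary map is a product of compactly supported PL residual maps.*

These two lemmas are proved in the Appendix.

**Lemma 3.** *A $V$-equivariant PL homeomorphism $F$ is elementary if and only if $F/V$ is.*

*Proof.* Up to linear maps, $F$ is the composition of $\mathrm{id}\times(F/V)$ with PL shears. This proves one direction.

Conversely, let $F_s$ be a polygonal path from a linear map to $F$. All $F_s$ are affine on the chambers of one arrangement. Choose $a\in V$ that is parallel only to those hyperplanes of the arrangement that are parallel to $V$. Then
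$$G_s(x)=\lim_{r\to\infty}\big(F_s(x+ra)-F_s(ra)\big)$$
is a polygonal path of $V$-equivariant PL homeomorphisms from a linear map to $F-F(0)$. Choose continuously varying linear coordinates on $\mathbb R^n/G_s(V)$. The maps $G_s/V$ then give the required path. ∎

**Lemma 4.** *Let $f$ be a PL homeomorphism of $\mathbb R^n$.*

1. *If $f$ is locally elementary on an open cube $W$, then on each compact subset of $W$ it agrees with an elementary map.*
2. *If $n\ge2$ and $f$ is homogeneous and locally elementary off the origin, then $f=e\circ g^+$. Here $e\in\mathcal N_n$, and $g$ is a compactly supported PL homeomorphism that is locally elementary everywhere.*

*Proof.* Let $E=\mathrm{id}+u$ be a PL residual map, compactly supported in $W$ in case 1 and homogeneous in case 2. We claim that $fEf^{-1}\in\mathcal N_n$.

In case 1, cover $\operatorname{supp}u$ by finitely many open sets on each of which $f$ agrees with an elementary map. In case 2, cover $\mathbb R^n\setminus\{0\}$ by finitely many open cones with this property. This is possible because $f=T_af$ on a conical neighborhood of any $a\neq0$.

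Expand $u=\sum_ju_j$ in the nodal basis of a fine triangulation, or of a fine simplicial fan. For large $M$, the maps
$$\mathrm{id}+(ku+u_1+\dots+u_j)/M,\qquad 0\le k<M,$$
lead from $\mathrm{id}$ to $E$ and have bi-Lipschitz bounds depending only on $\mathrm{Lip}(u)$. Each successive quotient $E'$ is residual. If the subdivision is fine enough, $E'$ is supported in one set of the cover. If $f=e'\in\mathcal N_n$ on that set, then $fE'f^{-1}=e'E'e'^{-1}\in\mathcal N_n$. This proves the claim, and it extends to products of such maps $E$.

In case 1, let $C$ be a closed cube in $W$. In case 2, let $C=\{t\le\|x\|_\infty\}$. A smooth isotopy, compactly supported in $W$ or homogeneous respectively, moves $C$ into the interior of a chamber on which $f$ equals an affine map $A$. In case 2, the origin stays fixed. By approximation, some product $E$ as above also moves $C$ into this chamber. Therefore
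$$f=(fEf^{-1})^{-1}AE\quad\text{on }C,$$
and the right-hand side is elementary. This proves part 1.

In case 2, we may now assume that $f=\mathrm{id}$ on $C$. Put $\mu=t/f_n(x,t)$ outside $C$ and $\mu=1$ on $C$, where $f_n$ is the last component of $f$. The maps $(1-s+s\mu)f$ are homogeneous, piecewise smooth and bi-Lipschitz. They join $f$ to the homogenization of a compactly supported piecewise smooth map. A PL approximant $g$ of that map satisfies $f\sim g^+$.

By (1), $g^+$ is locally elementary off the origin. The quotient of $T_{(x,1)}g^+$ by $\mathbb R(x,1)$ is $T_xg$. So $g$ is locally elementary by Lemma 3. ∎

We also need a rescaling estimate. Define the *defect* of a PL or smooth map $F$ as $\sup|F(x)-DF(x)x|$. It is finite for PL maps. Let $F$ be bi-Lipschitz with lower Lipschitz bound $c$ and defect at most $\beta$. For $w\ge0$, put $F^w(x)=w(x)F(x/w(x))$. The map $s\mapsto sF(x/s)$ is $\beta$-Lipschitz, so
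$$|F^w(x)-F^w(x')|\ge\big(c-\beta\,\mathrm{Lip}(w)\big)|x-x'|.\tag{2}$$
Thus $F^w$ is a bi-Lipschitz homeomorphism when $\mathrm{Lip}(w)$ is small.

For a PL map $u$ and a PL function $\kappa\ge0$, let $[u]_\kappa$ be obtained by clamping each component of $u$ to $[-\kappa,\kappa]$. It is PL, with Lipschitz constant at most $\sqrt n\max(\mathrm{Lip}\,u,\mathrm{Lip}\,\kappa)$.

### C. Correcting a map at infinity

Fix a complete simplicial fan in $\mathbb R^n$ with ray generators $a_i$. Write $x=\sum_i\lambda_i(x)a_i$, using the generators of a cone that contains $x$. The functions $\lambda_i\ge0$ are Lipschitz. A Lipschitz map $F$ is *collared* if, for some $R>0$,
$$F(x+sa_i)=F(x)+sa_i\quad\text{whenever }s\ge0\text{ and }\lambda_i(x)\ge R.$$
Then $F-\mathrm{id}$ is bounded, and compositions of collared maps are collared.

Conversely, let $F$ be PL with $F-\mathrm{id}$ bounded. Then $F$ is collared for any simplicial fan that refines its hyperplanes translated to the origin. Indeed, for large $R$, only hyperplanes parallel to $a_i$ meet $\{\lambda_i\ge R\}$.

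For a nonzero cone $\sigma$, put $a_\sigma=\sum_{i\in\sigma}a_i$ and
$$F^\sigma(x)=\lim_{s\to\infty}\big(F(x+sa_\sigma)-sa_\sigma\big).$$
On bounded sets, the expression is constant for large $s$. The map $F^\sigma$ commutes with translations in $V=\operatorname{span}\sigma$, and $(FG)^\sigma=F^\sigma G^\sigma$. Moreover,
$$F=F^\sigma\quad\text{where }\lambda_i\ge R\text{ for all }i\in\sigma.\tag{3}$$

**Lemma 5.** *The following holds in both the PL and the smooth category. Let $F$ be collared, let $F^\sigma$ be invertible, and suppose that $F^{\sigma'}=\mathrm{id}$ for all cones $\sigma'\supsetneq\sigma$. Then $F^\sigma/V$ is compactly supported.*

*If $F^\sigma/V$ is a product of compactly supported residual maps, there is a product $P$ of collared residual maps such that*
$$(FP)^\sigma=\mathrm{id},\qquad P^{\sigma'}=\mathrm{id}\ \text{ for all }\sigma'\not\subset\sigma.$$
*The factors of $P$ and their limits along cones have finite defect. The factors are level-preserving if $F$ is level-preserving and $V$ is not horizontal.*

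*Proof.* If $x$ is far from $V$ and $s$ is large, then $\lambda_j(x+sa_\sigma)\ge R$ for some $j\notin\sigma$. By (3), applied to the cone spanned by $\sigma$ and $a_j$, we get $F^\sigma(x)=x$.

Choose a complement $Z$ of $V$, horizontal in the level-preserving case, and write $x=\sum_{i\in\sigma}y_ia_i+z$. Then $F^\sigma(y,z)=(y+b(z),\bar F(z))$, where $b$ and $\bar F=F^\sigma/V$ are compactly supported. Subdivide the shear $b$ and the factors of $\bar F$. This expresses $(F^\sigma)^{-1}$ as a product of maps $\mathrm{id}+u(z)$, with $u$ compactly supported in $z$ and $\mathrm{Lip}(u)$ as small as we wish. In the level-preserving case, each $u$ is horizontal.

For each $u$ and a small $\varepsilon>0$, define
$$v=[u]_{\varepsilon(\min_iy_i)_+}\quad\text{or}\quad v=u(z)\prod_i\chi(\varepsilon y_i)$$
in the PL and smooth cases respectively. Here $\chi$ is smooth, equals $0$ on $(-\infty,0]$ and equals $1$ on $[1,\infty)$. The map $\mathrm{id}+v$ is residual, and its limit along $\sigma$ is $\mathrm{id}+u$. The defect bounds follow from the formulas.

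The support of $v$ lies within bounded distance of $\sigma$. Hence, for large $R$ and $j\notin\sigma$, $v$ vanishes on $\{\lambda_j\ge R\}$. Now let $i\in\sigma$ and $\lambda_i(x)\ge R$. The function $\lambda_i-y_i$ is constant on the ray $x+sa_i$ and bounded on $\operatorname{supp}v$. So either the ray misses $\operatorname{supp}v$, or $y_i$ is large along the whole ray. In both cases, $v$ is constant on the ray.

Thus $\mathrm{id}+v$ is collared, and its limit along any $\sigma'\not\subset\sigma$ is the identity. Let $P$ be the product of these maps. ∎

We always apply Lemma 5 to cones in order of decreasing dimension. A later step then does not disturb a cone that has already been corrected.

### D. Smooth cones in dimension five

Call a diffeomorphism between Euclidean spaces *tame* if it is joined to a linear map by a smooth family of uniformly bi-Lipschitz diffeomorphisms with uniformly bounded defect. Compositions and inverses of tame maps are tame.

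Suppose that a smooth map has finite defect and that its Jacobians lie in a compact convex set of invertible matrices. Then it is tame, by a straight-line homotopy. This applies in particular to smooth residual maps of finite defect.

**Lemma 6.** *A tame map $h\in\mathrm{Diff}_c(\mathbb R^4)$ is isotopic to the identity in $\mathrm{Diff}_c(\mathbb R^4)$.*

*Proof.* Let $h_t$ be a family as in the definition, with $h_0=\mathrm{id}$ and $h_1=h$. For large $r$, choose a smooth function $w$ with $\mathrm{Lip}(w)\le1/r$ and $1\le w\le\max(1,|x|/r)$, such that $w=|x|/(2r)$ for $|x|\ge3r$. By (2), the maps $h_t^w$ are diffeomorphisms. They join $\mathrm{id}$ to $h^w=h$.

For $|x|\ge3r$, these maps agree with a loop $\gamma_t$ of smooth cones based at the identity. By (T3), after composing with a loop of rotations, we may assume that this loop has a smooth based contraction $\gamma_{t,s}$. Here $\gamma_{t,0}=\gamma_t$ and $\gamma_{t,1}=\mathrm{id}$.

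Let $\chi(x)$ rise from $0$ near $|x|=3r$ to $1$ near infinity, with $|x||\nabla\chi|$ small. On $|x|\ge3r$, replace $\gamma_t(x)$ by $\gamma_{t,\chi(x)}(x)$. The resulting maps are local diffeomorphisms that equal the identity outside a fixed ball. They are therefore diffeomorphisms, and they join $\mathrm{id}$ to $h$. ∎

**Lemma 7.** *If a smooth cone $\Gamma$ of $\mathbb R^5$ satisfies $\Gamma\sim\mathrm{id}$, then $\partial\Gamma$ is smoothly isotopic to the identity.*

*Proof.* Let $f$ be a homogeneous PL map close to $\Gamma$. By (1), $f=F_M\cdots F_1$, where the $F_j$ are homogeneous PL residual maps. Fix a simplicial fan on whose cones all partial products $f_j=F_j\cdots F_1$ are linear.

Let $\rho$ be a compactly supported mollifier. If $G$ is a homogeneous PL map, then $G*\rho-G$ is bounded. Also, $G*\rho$ has finite defect, because
$$D(G*\rho)(x)x-(G*\rho)(x)=\int DG(x-y)\,y\,\rho(y)\,dy.$$
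Hence $g=(F_M*\rho)\cdots(F_1*\rho)$ is tame. Put $h=g^{-1}\circ(f*\rho)$, and note that $h-\mathrm{id}$ is bounded.

Suppose that $\lambda_i(x)$ is large. Each partial product of $g$ sends the ray $x+sa_i$ deep inside the corresponding set $f_j(\{\lambda_i>0\})$. On this set, $F_{j+1}$ has constant derivative $f_{j+1}(a_i)$ in the direction $f_j(a_i)$. Therefore $g(x+sa_i)=g(x)+sf(a_i)$. The same identity holds for $f*\rho$, so $h$ is collared.

The limit of $h$ along the ray through $a=a_i$ is composed of $(T_af)*\rho$ and the inverses of the maps $(T_{f_{j-1}(a)}F_j)*\rho$. Each of these convolutions is equivariant along the relevant line and has finite defect. Its Jacobians lie in a compact convex set of invertible matrices. For $(T_af)*\rho$, this holds because $T_af$ is close to $D\Gamma(a)$. Thus the induced maps between four-dimensional quotients are tame. It follows that every $h^\sigma$ is a diffeomorphism, and that its quotient is tame when $\sigma$ is a ray. Composition with the maps $P$ of Lemma 5 preserves both properties.

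We now apply Lemma 5 to all nonzero cones. Its factorization hypothesis holds by (T1) when $\dim\sigma\ge2$, and by Lemma 6 when $\sigma$ is a ray. We obtain a tame $P$ with $hP=\mathrm{id}$ outside a compact set. Hence $f*\rho$ agrees near infinity with the tame map $gP^{-1}$.

Near infinity, $D(f*\rho)$ is also uniformly close to $D\Gamma$. Therefore, outside a large ball, $\Gamma$ is joined to a linear map by smooth maps $G_s$ for which $(DG_s)^{-1}$ and the defect are uniformly bounded. This gives
$$DG_s(x)^{-1}G_s(x)=x+O(1).$$
For large $r$, this vector is nonzero and transverse to the sphere $|x|=r$. It spans the kernel of the differential of $G_s/|G_s|$. So $G_s/|G_s|$ restricts to a local diffeomorphism between 4-spheres, and hence to a diffeomorphism. These restrictions join $\partial\Gamma$ to the map induced by an OP linear map, which is isotopic to the identity. ∎

If $G$ is compactly supported and piecewise smooth, then
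$$G\sim\mathrm{id}\ \Longrightarrow\ G^+\sim\mathrm{id}.\tag{4}$$
Indeed, PL approximants $q$ supported in a fixed cube are elementary, and $q^+\to G^+$. Combining (4) with Lemma 7 gives, for $\psi\in\mathrm{Diff}_c(\mathbb R^4)$,
$$\psi\sim\mathrm{id}\ \Longrightarrow\ \psi\text{ is isotopic to the identity in }\mathrm{Diff}_c(\mathbb R^4).\tag{5}$$

### E. From local to global representation

This subsection shows that no obstruction arises in other codimensions. We first treat level-preserving maps.

**Lemma 8.** *Let $k$ be a cylindrical level-preserving PL homeomorphism of $\mathbb R^m$. If all its tangent cones lie in $\mathcal L_m$, then $k\in\mathcal L_m$.*

*Proof.* For $J=[a,b]$, let $k_J$ be the map with slices $k_{c(t)}k_a^{-1}$, where $c(t)$ is the point of $J$ nearest to $t$. Then $k=k_{[-R,R]}$ and $k_{[a,b']}=k_{[b,b']}k_{[a,b]}$. The property $k_J\in\mathcal L_m$ passes to subintervals.

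By compactness, it suffices to show that the maps $q_t=k_tk_{t_0}^{-1}$ are the slices of a member of $\mathcal L_m$ on a short interval on either side of each $t_0$. We take $t_0=0$ and $t\ge0$; the other side is symmetric. The level-preserving map $q$ has $q_0=\mathrm{id}$, and its tangent cones at level $0$ lie in $\mathcal L_m$.

Define a level-preserving PL homeomorphism $F$ by
$$F_w(x)=w\,q_{1/w}(x/w)\quad(w\ge1),\qquad F_w=q_1\quad(w\le1).$$
Since $q_t-\mathrm{id}=O(t)$, the difference $F-\mathrm{id}$ is bounded. Choose a fan for which $F$ is collared and the hyperplane $w=0$ is a union of cones. The map $F$ is the identity where $\|x\|_\infty\ge R\max(1,w)$. So $F^\sigma=\mathrm{id}$ whenever $\sigma$ has a horizontal ray.

Suppose that all rays of $\sigma$ point upward, and let $(p,1)$ be a multiple of $a_\sigma$. Direct substitution gives
$$F^\sigma(x,w)=\big(wp+\gamma(x-wp),\,w\big),$$
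where $\gamma$ is the slice of $T_{(p,0)}q$ at level $1$. Thus $F^\sigma$ is elementary. This remains true after composing $F$ with collared PL residual maps.

By Lemmas 2 and 3, we can apply Lemma 5 to all these cones. We obtain a product $P$ of level-preserving collared residual maps with $F_wP_w=\mathrm{id}$ for all $w\ge w_0$, for some $w_0\ge1$.

Replace each factor $\mathrm{id}+v$ of $P$ by the map with slices $x\mapsto x+t\,v(x/t,1/t)$ for $0<t\le1/w_0$. Extend it by the identity for $t\le0$ and by a constant slice for $t\ge1/w_0$. This map is PL because $v$ is bounded. It lies in $\mathcal L_m$, as we see by scaling $v$ to zero. The product of these maps has slices $q_t^{-1}$ on $[0,1/w_0]$. ∎

**Lemma 9.** *Let $g$ be a compactly supported PL homeomorphism of $\mathbb R^m$ that is locally elementary everywhere. If $m\ne4$, then $g$ is elementary. If $m=4$, then $\Psi g\sim\mathrm{id}$ for some $\Psi\in\mathrm{Diff}_c(\mathbb R^4)$.*

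*Proof.* For $m=1$, use the segment from $g$ to the identity. Let $m\ge2$, and let $t$ denote the last coordinate function.

Call a homogeneous PL homeomorphism $G$ *good* if $(\pi G,t)\in\mathcal L_m$ for some linear map $\pi:\mathbb R^m\to\mathbb R^{m-1}$. This is an open condition, and invertible linear maps satisfy it.

An elementary $G$ that is equivariant along a nonhorizontal vector $a=(p,1)$ is good. To see this, choose $\pi$ with kernel $\mathbb RG(a)$. Then $(\pi G,t)=(\gamma(x-tp),t)$, and $\gamma$ is elementary by Lemma 3.

*(1) Making all tangent cones good.* Triangulate a cube containing the support of $g$ in its interior, so that $g$ is affine on each simplex. For each interior vertex $p$, choose a polygonal path $G_s$ of homogeneous PL homeomorphisms from $T_pg$ to a linear map. All maps on this path are linear on the cones of one simplicial fan.

After conjugating by a rotation, we may assume that no edge of the triangulation and no ray of these finitely many fans is horizontal. Then $T_yg$ is good except possibly at the interior vertices. All the cones $T_zG_s$ with $z\ne0$ are good as well, and they form a compact set. Hence there is $\varepsilon>0$ with the following property: if $u$ is PL and $\mathrm{Lip}(u)\le\varepsilon$, then $G_s+u$ is a homeomorphism whose tangent cones off the origin are good.

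Subdivide the path so finely that the differences $u_j=G_{s_j}-G_{s_{j-1}}$ have Lipschitz constants less than $\eta=\varepsilon/m$. Put
$$\tilde u_j=[u_j]_{\eta(r_j-\|z\|_\infty)_+}.$$
This map equals $u_j$ near $0$ and is supported in the cube of radius $r_j$. Add the maps $\tilde u_j(\cdot-p)$ to $g$ one after another. At each step, choose $r_j$ so small that the current map equals $g(p)+G_{s_{j-1}}(\cdot-p)$ near the cube of radius $r_j$ about $p$.

Each addition is a segment of homeomorphisms and keeps the tangent cones good at the points of that cube other than $p$. At the end, the map is affine near $p$. After treating every vertex, we may assume that all tangent cones of $g$ are good.

*(2) Constructing a pseudoisotopy.* Put $\varphi=t\circ g^{-1}$. Call a vector $v$ *positive at $x$* if $\partial_v\varphi>0$ on every piece containing $x$. The positive vectors form a convex cone, and each of them stays positive near $x$.

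Let $x=g(y)$, and let $\pi$ witness that $T_yg$ is good. Then $(\pi,T_x\varphi)$ is a homeomorphism, so the kernel of $\pi$ is spanned by a positive vector. If the kernel of another linear map $\pi'$ is spanned by a positive vector, then
$$(\pi'T_yg,\,t)\in\mathcal L_m.\tag{6}$$
Indeed, we can move the kernel from one positive vector to the other along a segment. The corresponding maps $(\pi_s,T_x\varphi)$ remain homeomorphisms, and $\pi_1$ differs from $\pi'$ by an invertible linear map.

A partition of unity gives a smooth vector field $Y$ that is positive everywhere and equals $e_m$ outside a compact set. Along its trajectories, $\varphi$ increases at a rate bounded below. So every trajectory runs from $t=-\infty$ to $t=+\infty$.

Let $\Pi(x)\in\mathbb R^{m-1}$ be the horizontal position of the trajectory through $x$ at very negative levels. Let $\zeta$ be the flow time, normalized to equal $t$ at those levels. At high levels, $\zeta-t$ is a compactly supported function of the horizontal coordinates. Cut this difference off slowly in $t$, keeping $Y\zeta>0$. Then $\Psi=(\Pi,\zeta)$ is a pseudoisotopy. Let $\psi$ be its top.

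*(3) Straightening the levels.* Both $\zeta$ and $\varphi$ increase uniformly along the fibers of $\Pi$. Hence the maps
$$\big(\Pi,(1-s)\zeta+s\varphi\big)\circ g$$
are bi-Lipschitz. They are also cylindrical and piecewise smooth. They join $\Psi g$ to the level-preserving map $k=(\Pi\circ g,t)$.

By (6), with $\pi'=D\Pi(g(y))$, every tangent cone of $k$ lies in $\mathcal L_m$. These cones share the lower Lipschitz bound of $k$. Thus a sufficiently close cylindrical level-preserving PL approximant $k'$ also has all its tangent cones in $\mathcal L_m$. Lemma 8 gives $k'\in\mathcal L_m$. Considering $k'$ and its top slice, we conclude that
$$\Psi g\sim\mathrm{id},\qquad\psi\sim\mathrm{id}.$$

*(4) Removing the pseudoisotopy.* A path $\Psi_s$ of pseudoisotopies gives a path $\Psi_sg$ in the sense of Definition 1. If $m\le3$ or $m\ge6$, then $\Psi$ can be deformed to the identity, by (T1) or (T2).

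If $m=5$, then $\psi$ is isotopic to the identity by (5). So $\Psi$ can be deformed into $\mathrm{Diff}_c(\mathbb R^5)$, and then to the identity by (T1). In all these cases, $g\sim\mathrm{id}$.

If $m=4$, then $\psi$ is isotopic to the identity by (T1). So $\Psi$ can be deformed into $\mathrm{Diff}_c(\mathbb R^4)$. ∎

Lemmas 4 and 9 give the following statement, which is immediate for $n\le1$.

> **(∗)** For $n\neq5$, a homogeneous PL homeomorphism of $\mathbb R^n$ that is locally elementary off the origin is elementary.

### F. Proof of Proposition 1

The tangent cone of a homogeneous PL map at $a\ne0$ is equivariant along $a$. By (∗), Lemma 3 and induction, all homogeneous PL homeomorphisms in dimensions at most four are elementary. So $F$ is locally elementary off the origin.

Lemma 4 gives $F\sim g^+$, where $g$ is compactly supported in $\mathbb R^4$. Lemma 9 and (4) give $\Psi^+g^+\sim\mathrm{id}$, where $\Psi^+$ is a smooth cone.

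Left composition with a smooth cone $\Gamma$ preserves $\sim$ among homogeneous maps. Indeed, it takes PL maps to piecewise smooth maps, and it is continuous because $D\Gamma$ is continuous and homogeneous of degree zero. Therefore $F\sim(\Psi^+)^{-1}$.

If $\Gamma\sim\Gamma'$, then $\Gamma'^{-1}\Gamma\sim\mathrm{id}$. By Lemma 7, $\theta$ is well defined. If $F\sim\Gamma$ and $F'\sim\Gamma'$, then $FF'\sim\Gamma F'\sim\Gamma\Gamma'$, so $\theta$ is a homomorphism. It is surjective because smooth cones are approximable. Finally, $\theta(F)=1$ if and only if $F\sim\mathrm{id}$, which by Lemma 1 means $F\in\mathcal H_5$. ∎

**Lemma 10.** *An OP PL homeomorphism $f$ is locally elementary at $x$ if and only if $x\notin S(f)$.*

*Proof.* By Lemma 3 and Proposition 1, $f$ is not locally elementary in the relative interior of a face with nontrivial label. Being locally elementary is an open condition, so it fails on all of $S(f)$.

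Now let $x\notin S(f)$. We show by induction on the codimension that $f_\tau$ is elementary for every closed face $\tau$ containing $x$. The tangent cones of $f_\tau$ off the origin are quotients of tangent cones of $f$ along larger faces. They are elementary by the induction hypothesis and Lemma 3. If the codimension is not five, apply (∗). If it is five, the label is trivial, and Proposition 1 applies. Taking the smallest face containing $x$ and using Lemma 3 finishes the proof. ∎

### G. Proof of Theorem 3

(1) Put $h=f'f^{-1}$. Its normal map along $f(\tau)$ is $f'_\tau f_\tau^{-1}$. Hence the labels of $f$ and $f'$ agree if and only if $S(h)=\emptyset$. By Lemmas 10, 9 and 1, this is equivalent to $h\in\mathcal H_d$.

(2) Given $\alpha\in\Theta$, choose a norm-preserving smooth cone $\Gamma$ with $[\partial\Gamma]=\alpha$. By (T4), there is a homeomorphism $G$ of $\mathbb R^5$ that equals $\Gamma$ near $0$, is a diffeomorphism off $0$, and is supported in the unit ball.

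For a smooth cutoff $\chi$ equal to $1$ near $0$, the map $G-\chi(\Gamma-\mathrm{id})$ is smooth. Approximating $\Gamma$ and then interpolating, we obtain a PL homeomorphism $g$ close to $G$, supported in the unit cube, with $g(0)=0$. Each $T_zg$ is close to $T_zG$. So $g$ is locally elementary off $0$, and $\theta(T_0g)=\alpha$.

For a simplex $\tau$, take $\alpha=\alpha_\tau$. Choose affine coordinates $(z,y)\in\mathbb R^5\times\mathbb R^{d-5}$, compatible with the normal orientation, such that $\tau\subset\{z=0\}$. Let $w(y)$ be $\varepsilon$ times the positive part of the smallest barycentric coordinate of $y$ with respect to $\tau$. Define
$$k^{(\tau)}(z,y)=\big(w(y)\,g(z/w(y)),\,y\big),$$
which is understood as $(z,y)$ when $w(y)=0$. This PL homeomorphism fixes $\tau$ pointwise. Near the relative interior of $\tau$, it equals $T_0g\times\mathrm{id}$, so its label there is $\alpha_\tau$.

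At a point with $w>0$ and $z\neq0$, its tangent cone is $T_{z/w}g\times\mathrm{id}$ composed with PL shears. Near any other point outside $\tau$, it is the identity. Hence $k^{(\tau)}$ is locally elementary off $\tau$.

For small $\varepsilon$, its support lies in the open star of $\tau$ together with $\partial\tau$. So it fixes the $(d-5)$-skeleton pointwise, and it is the identity near the relative interior of every other $(d-5)$-simplex. The product $k$ of the maps $k^{(\tau)}$ with $\alpha_\tau\ne1$ has the required labels. ∎

### H. Proofs of Theorems 1 and 4

*Proof of Theorem 1.* Necessity follows from Lemmas 1 and 10.

For sufficiency, triangulate a cube $Q$ containing $\Omega$ in its interior, so that $f$ is affine on each simplex. Take the map $k$ just constructed, with $\alpha_\tau=\theta(f,\tau)^{-1}$. If $d\le4$, take $k=\mathrm{id}$.

Inside $Q$, the map $fk$ is locally elementary off the $(d-5)$-skeleton. Since $\theta$ is a homomorphism, it is also locally elementary in the relative interior of each $(d-5)$-simplex $\tau\not\subset\partial Q$. The set $S(fk)$ is a union of $(d-5)$-dimensional faces, so it misses the interior of $Q$. By Lemmas 10, 4 and 1, the map $fk$ agrees near $\Omega$ with a member of $\mathcal H_d$.

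We have $fk=f$ outside the open stars of the simplices with nontrivial label. If $\Omega\cap S(f)=\emptyset$ and the triangulation is fine, these stars miss a neighborhood of $\Omega$. ∎

*Proof of Theorem 4.* A reflection of $\mathbb R^d$ extends to an OP linear map of $\mathbb R^{d+1}$, so we may assume that $f$ is OP. Apply the preceding construction to $f\times\mathrm{id}$ and $\Omega\times\{0\}$, using a triangulation in which $\{t=0\}$ is a subcomplex.

By Lemmas 3 and 10, $S(f\times\mathrm{id})=S(f)\times\mathbb R$. A simplex with nontrivial label has dimension $d-4$, whereas $\dim S(f)\le d-5$. Hence the simplex is not contained in $\{t=0\}$, and its open star misses that hyperplane. So $k$ is the identity on $\{t=0\}$. The resulting member of $\mathcal H_{d+1}$ sends $(x,0)$ to $(f(x),0)$ for $x\in\Omega$. ∎

### I. Proof of Theorem 2

Since $f^+=T_0f^+$, Lemma 10 shows that $S(f^+)=\emptyset$ if and only if $f^+$ is elementary. This holds when $f$ is elementary. By Lemma 1, it remains to prove the converse.

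First let $g$ be a compactly supported PL homeomorphism of $\mathbb R^m$ with $g^+$ elementary. As in the proof of Lemma 4, $g$ is locally elementary. If $m\neq4$, Lemma 9 shows that $g$ is elementary. If $m=4$, take $\Psi$ from Lemma 9. Then $\Psi^+\sim\Psi^+g^+\sim\mathrm{id}$. By Lemma 7, $\Psi$ is isotopic to the identity, so $g$ is again elementary.

Now let $f$ be any PL homeomorphism with $f^+$ elementary. Since $T_{(0,-1)}f^+=f^\infty\times\mathrm{id}$, the map $f^\infty$ is elementary. Replacing $f$ by $(f^\infty)^{-1}f$, we may assume that $f-\mathrm{id}$ is bounded. Then $f$ is collared.

Apply Lemma 5 to all nonzero cones. At each step, the current map $F$ has $F^+$ elementary, and
$$T_{(a_\sigma,0)}F^+=(F^\sigma)^+.$$
By Lemma 3, $(F^\sigma/V)^+$ is elementary. The compactly supported case and Lemma 2 then supply the factorization required in Lemma 5. At the end, $fP$ is compactly supported, and both $P$ and $(fP)^+$ are elementary. So $fP$ is elementary, and hence so is $f$. ∎

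## IV. Discussion

### A. Invertible networks of arbitrary width

By Lemma 1, $\mathcal H_d$ contains every invertible ResNet whose residual branches are contractive ReLU networks. It also contains every additive coupling flow with ReLU conditioners. The widths of the subnetworks play no role. Theorem 1 extends this to networks that are invertible for no architectural reason.

**Corollary 1.** *Let $d\ge2$. Fix the weights of a feedforward ReLU network $\mathbb R^d\to\mathbb R^d$ of any width and depth, with skip connections allowed. For almost every choice of hidden biases, the following holds: if the network computes an OP homeomorphism $f$, then on each compact set $f$ agrees with a member of $\mathcal H_d$.*

*Proof.* Order the preactivations $z_j$ by layers. Let $J$ index those that vanish at a point $p$. Near $p$,
$$z_j=\ell_j(x-p)+\sum_{i\in J,\ i<j}c_{ji}\,\mathrm{ReLU}(z_i),\qquad j\in J,$$
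where the linear forms $\ell_j$ depend only on the weights and the activation pattern at $p$. If these forms are dependent, the pattern can occur only for a null set of biases, since each $z_j$ has its own bias. There are finitely many patterns, so we may assume that the forms are always independent.

Complete the $z_j$ to coordinates by adding linear forms. The coordinate change is a product of an affine map and PL shears. In these coordinates, the $j$-th column of the Jacobian of $T_pf$ depends only on the sign of $z_j$. All the resulting determinants have the same sign. By multilinearity, the convex hull of the Jacobians consists of invertible matrices. So a segment of homeomorphisms joins $T_pf$, in these coordinates, to a linear map. Hence $S(f)=\emptyset$, and Theorem 1 applies. ∎

### B. The additional coordinate

According to the preprint [13], $\Theta$ is nontrivial. Given this result, Theorem 3 produces nonempty singular sets in every dimension $d\ge5$. The additional coordinate in Theorem 4 then cannot be omitted in those dimensions, even for OP maps. This is the only statement in the paper that uses [13].

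### C. Limitations

The proofs give no useful bound on the number of flows. They also give no algorithm for deciding whether a label is trivial, since that is an isotopy problem on $S^4$.

## V. Conclusion

For every $d\ge2$, we have identified the maps that are exact compositions of flows of the affine fields and ReLU. Representability is decided by five-dimensional normal maps, each of which defines a mapping class of $S^4$. For $d\ge5$, these classes form a complete and freely prescribable invariant of compactly supported PL homeomorphisms modulo such compositions. On compact sets, one additional coordinate removes the obstruction. Estimating the depth of exact representations remains a natural next problem.

## Appendix

### A. Proof of Lemma 1

For $a>0$, let $\beta_a(t)=t$ for $t\le0$ and $\beta_a(t)=at$ for $t\ge0$. Let $\mathcal G_d$ be the group generated by the OP affine maps and the maps that apply some $\beta_a$ to one coordinate. Its members are OP and elementary, and $\mathcal H_d\subset\mathcal G_d$.

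*(1) $\mathcal G_d\subset\mathcal H_d$ for $d\ge2$.* The ReLU flow gives $(\beta_a,\dots,\beta_a)$ for $a\ge1$. Every sign pattern occurs in a signed permutation matrix of determinant one, and $-\beta_a(-t)=a\beta_{1/a}(t)$. Conjugating and rescaling therefore gives $(\beta_{a^{\pm1}},\dots,\beta_{a^{\pm1}})$ for all choices of signs. Composing two such maps gives $\beta_{a^{\pm2}}$ in any single coordinate.

*(2) Triangular maps lie in $\mathcal G_d$.* We show by induction on $d\ge1$ that $\mathcal G_d$ contains every PL homeomorphism $(y,t)\mapsto(y,g(y,t))$ that is increasing in $t$.

First consider a shear $S_p(y,t)=(y,t+p(y))$. For $d=1$, it is a translation. For $d\geq2$, take $C>\mathrm{Lip}(p)$. By induction,
$$e(y)=(y_1,\dots,y_{d-2},\,p(y)+Cy_{d-1})$$
lies in $\mathcal G_{d-1}$. Hence
$$S_p=S_{-Cy_{d-1}}\,(e\times\mathrm{id})^{-1}\,S_{y_{d-1}}\,(e\times\mathrm{id})\in\mathcal G_d.$$

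For general $g$, let $t=\ell_i(y)$ be the nonvertical hyperplanes of its arrangement, adding one if there are none. By continuity across vertical hyperplanes, $\partial_tg$ is constant on each chamber of the nonvertical arrangement. For a nonempty proper index set $I$, the chamber lying above exactly the hyperplanes in $I$ has PL thickness
$$w_I=\big(\min_{i\notin I}\ell_i-\max_{i\in I}\ell_i\big)_+.$$
List these sets as $I_1,\dots,I_M$ in order of nondecreasing size. Put $q_0=\min_i\ell_i$ and $q_j=q_{j-1}+w_{I_j}$. Then $\partial_tg$ is a positive constant below $q_0$, between each pair of consecutive graphs, and above $q_M$.

Compose on the right with $S_{q_M}\beta_aS_{-q_M}$, where $\beta_a$ acts on $t$. For a suitable $a$, this makes the top two slopes equal. Repeating the step leaves a map $(y,t)\mapsto(y,ct+p(y))$, which lies in $\mathcal G_d$.

*(3) Residual maps lie in $\mathcal G_d$.* For a PL residual map $\mathrm{id}+u$, put $F_k=\mathrm{id}+(u_1,\dots,u_k,0,\dots,0)$. Each $F_k$ is residual. The map $F_kF_{k-1}^{-1}$ is OP and changes only the $k$-th coordinate, so it lies in $\mathcal G_d$ by step (2). By equation (1), every OP elementary map lies in $\mathcal G_d$. ∎

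### B. Proof of Lemma 2

Let $h$ be compactly supported and elementary, and let $h_s$ be a polygonal path from $\mathrm{id}$ to $h$. For large $r$, put $w=\|x\|_\infty/r$ and $w'=\max(1,w)$. By (2), $h_s^{w'}$ and $h_s^w$ are polygonal paths of PL homeomorphisms. They agree outside the cube of radius $r$. The first joins $\mathrm{id}$ to $h$, and the second is a loop at $\mathrm{id}$.

A fine subdivision gives
$$h=A_M\cdots A_1,\qquad\mathrm{id}=B_M\cdots B_1,$$
where all factors are close to the identity and $A_j=B_j$ outside a compact set. Each $C_j=A_jB_j^{-1}$ is a compactly supported residual map. The map $h$ is a product of conjugates of the $C_j$ by products of the $B_i$.

Write $B_i=\mathrm{id}+u_i$. For small $\varepsilon$ and large $R$, replace $B_i$ by the compactly supported residual map $\mathrm{id}+[u_i]_{\varepsilon(R-\|x\|_\infty)_+}$. This does not change the conjugates, since each conjugate depends only on the values of the conjugating map on the support of $C_j$.

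Finally, the inverse of a compactly supported residual map is a product of compactly supported residual maps, as we see by subdividing its segment to the identity. ∎
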